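# Randomly Perturbed Laman Networks Have a Quasi-Polynomial Bearing Rigidity Margin in Three and Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with a Laman graph can be made bearing rigid by an arbitrarily small perturbation of its nodes. This paper asks how rigid it becomes, as measured by the spectral gap of the bearing Laplacian. Take any $n$ points in the unit cube of $\mathbb R^d$, $d\ge3$, and perturb each coordinate independently and uniformly by at most $\epsilon\le1/2$. We prove that, with probability at least $1-1/n$, every Laman graph on the perturbed points has gap at least $d^{-1}(\epsilon/n)^{O(1+\log n/\log d)}$. For $n\ge4d-2$ the order of the exponent is optimal, even for the best perturbation. In the plane the optimal exponent is instead of order $n$. For any graph that is generically bearing rigid in $\mathbb R^k$, and any $d>k$, some perturbation attains the same lower bound with a constant depending on $k$.

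## I. Introduction

Consider $n$ sensors or robots in $\mathbb R^d$, some pairs of which measure their relative bearings. The network is bearing rigid when these measurements fix its shape. Applications need more than this yes-or-no property, because the speed and noise sensitivity of bearing-based localization depend on the small eigenvalues of the bearing Laplacian [2]. We call its first nontrivial eigenvalue the *rigidity margin*.

The qualitative theory is well understood. Whiteley [3] characterized the graphs that are rigid at generic configurations. Zhao, Sun, Zelazo, Trinh, and Ahn [1] showed by the Henneberg construction that Laman graphs have this property in every dimension. They also observed that any configuration of such a graph can be repaired by an arbitrarily small perturbation. This raises the question studied here: *how large a margin does a perturbation of size $\epsilon$ provide?*

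The quantitative results we know of concern special graphs or favorable configurations. Song, Liu, and Feng [4] bound the margin near singular configurations for planar leader–follower networks in which each follower is attached to two earlier nodes. Manam and Govindu [5] give a sufficient condition on the measured directions for translation averaging to be well conditioned. In distance rigidity, the analogous eigenvalue has been studied at the best configuration of a graph [6], [7]. Our question is one of smoothed analysis [8], but the standard bounds there perturb all matrix entries independently and do not apply.

The main contribution of this paper is a lower bound that holds for all Laman graphs at once, after a random perturbation of any configuration. For fixed $d\ge3$ the margin is at least $(\epsilon/n)^{O(\log n)}$ with high probability. The second contribution is a pair of constructions. One shows that the logarithm is necessary. The other shows that in the plane every perturbation may leave a margin of order $\epsilon^{n-2}$ or less. Thus Laman graphs, although generically rigid in all dimensions, are far better conditioned in space than in the plane in the worst case. Finally, we prove a corresponding statement for arbitrary graphs placed in more dimensions than generic rigidity requires.

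## II. Preliminaries

### A. Bearing Laplacian and Rigidity Margin

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with $\mathcal V=\{1,\dots,n\}$ and $n\ge3$. A network $(\mathcal G,p)$ places the vertices at distinct points $p_i\in\mathbb R^d$. Write $g_{ij}=(p_j-p_i)/\|p_j-p_i\|$ and $P_g=I_d-gg^T$. The bearing Laplacian is the symmetric matrix $\mathcal B$ with
$$q^T\mathcal Bq=\sum_{ij\in\mathcal E}\|P_{g_{ij}}(q_j-q_i)\|^2,\qquad q\in\mathbb R^{dn}.$$
Its null space contains the $(d+1)$-dimensional space $\mathcal T$ of *trivial motions* $q_i=cp_i+t$. The network is *bearing rigid* if the null space equals $\mathcal T$, that is, if $\operatorname{rank}\mathcal B=dn-d-1$.

**Definition 1 (Rigidity Margin).** The margin $\mu(\mathcal G,p)$ is the $(d+2)$th smallest eigenvalue of $\mathcal B$.

The margin is positive exactly when the network is bearing rigid, and $q^T\mathcal Bq\ge\mu\operatorname{dist}(q,\mathcal T)^2$. Trivial motions do not change $P_{g_{uv}}(q_v-q_u)$. Hence any two nodes $u,v$, adjacent or not, satisfy
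$$\mu(\mathcal G,p)\,\|P_{g_{uv}}(q_v-q_u)\|^2\le2\,q^T\mathcal Bq.\tag{1}$$

Given $q$ and a real *stretch* $\lambda_{ij}$ for each edge, the *residual* of $ij$ is
$$q_j-q_i-\lambda_{ij}(p_j-p_i).$$
Its norm is at least $\|P_{g_{ij}}(q_j-q_i)\|$, with equality for the best stretch. We call $(q,\lambda)$ a *$\delta$-flex* if every entry of every residual has absolute value at most $\delta$. The *oscillation* at a vertex is the largest difference between the stretches of two edges at that vertex. Adding $cp_i+t$ to each $q_i$ and $c$ to each stretch changes neither residuals nor oscillations.

### B. Laman Graphs

A graph is *generically bearing rigid* in $\mathbb R^d$ if some configuration makes it bearing rigid. Almost every configuration then does [1, Lem. 2]. A graph on $N\ge2$ vertices is *Laman* if it has $2N-3$ edges and any $j\ge2$ vertices span at most $2j-3$ edges. We use the following known facts.

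- Laman graphs are generically bearing rigid in every dimension $d\ge2$ [1, Thm. 1].
- A graph is generically bearing rigid in $\mathbb R^2$ exactly when it has a Laman spanning subgraph [1, Thm. 2].
- Laman graphs are exactly the graphs built from one edge by the Henneberg operations [9]. *Vertex addition* joins a new vertex to two old ones. *Edge splitting* deletes an edge $ij$ and joins a new vertex to $i$, $j$, and a third vertex $l$.

## III. Rigidity Margin of Perturbed Networks

In this section we state the lower bounds, starting with the perturbation model.

**Definition 2 (Perturbations).** A *nominal configuration* is any $p^0\in[-\frac12,\frac12]^{dn}$. Its nodes may coincide. For $0<\epsilon\le\frac12$, an *$\epsilon$-perturbation* of $p^0$ is a configuration $p$ with distinct nodes and $\|p-p^0\|_\infty\le\epsilon$. It is *random* if the entries of $p-p^0$ are independent and uniform on $[-\epsilon,\epsilon]$.

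For $d\ge3$ and $C>0$, put
$$\kappa_C(n,d)=2\Big(1+\frac{C}{\ln d}\Big)\Big(1+\frac{\ln n}{\ln(d/\ln d)}\Big).$$
Since $d/\ln d\ge\sqrt d$, this is $O(1+\ln n/\ln d)$ for fixed $C$.

**Theorem 1 (Margin of Perturbed Laman Networks).** *There is an absolute constant $C$ with the following property. Let $p$ be a random $\epsilon$-perturbation of any nominal configuration in $\mathbb R^d$. With probability at least $1-1/n$, every graph $\mathcal G$ on $\mathcal V$ that has a Laman spanning subgraph satisfies*
$$\mu(\mathcal G,p)\ge\frac1d\Big(\frac{\epsilon}{n^{15}}\Big)^{\kappa_C(n,d)}\qquad\text{if }d\ge3,\tag{2}$$
$$\mu(\mathcal G,p)\ge(\epsilon/n)^{Cn}\qquad\text{if }d=2.\tag{3}$$

The graph may therefore be chosen after the perturbation is known, and its degrees are unrestricted. The next result covers graphs that need not be rigid in the plane.

**Theorem 2 (One Spare Dimension).** *For each $k\ge2$ there is a constant $C_k$ with the following property. If $\mathcal G$ is generically bearing rigid in $\mathbb R^k$ and $d>k$, then for every $0<\epsilon\le\frac12$, every nominal configuration in $\mathbb R^d$ has an $\epsilon$-perturbation satisfying (2) with $C=C_k$.*

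Both theorems are proved in Section V.

## IV. Construction of Networks with Small Margins

We now show that the exponents in Section III have the right order. The first construction repeatedly replaces each edge by a gadget whose two ends can move almost freely relative to each other.

**Theorem 3 (The Logarithm is Necessary).** *Let $d\ge3$, $n\ge4d-2$, and $h=\lfloor\ln(2n-3)/\ln(8d-7)\rfloor$. There are a Laman graph $\mathcal G$ on $n$ vertices and a nominal configuration in $\mathbb R^d$ with distinct nodes such that, for all $\epsilon$, every $\epsilon$-perturbation satisfies*
$$\mu(\mathcal G,p)\le4n\,(12n\epsilon)^{2h}.$$

*Proof. Step 1: The gadget.* Let $s_0=0$ and $s_c=e_1+\dots+e_c$, where $e_1,\dots,e_d$ is the standard basis. For $c=1,\dots,d-1$, take the six points
$$s_{c-1}+\alpha e_c+\beta e_{c+1},\qquad\alpha\in\{0,\tfrac12,1\},\quad\beta\in\{0,1\},$$
and join two of them if they agree in $\alpha$ or in $\beta$. This gives a triangular prism graph, which is Laman. Prism $c+1$ meets the earlier prisms exactly in the edge $s_cs_{c+1}$. Their union $\mathcal F$ is therefore Laman, with $4d-2$ vertices and $8d-7$ edges.

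Each edge of $\mathcal F$ is parallel to a coordinate axis and has length $\frac12$ or $1$. The *terminals* $0$ and $\mathbf 1=s_d$ are the only vertices that are multiples of $\mathbf 1$.

*Step 2: Substitution.* To substitute an edge $uv$ with $b=p^0_v-p^0_u$, replace it by the image of $\mathcal F$ under $\chi\mapsto p^0_u+Q\chi$. Here $Q\mathbf 1=b$, and $Q$ is so close to a similarity that its singular values are within a factor $1.1$ of $\|b\|/\sqrt d$. Almost every such $Q$ keeps all nodes distinct. Substitution preserves the count $|\mathcal E|=2|\mathcal V|-3$ and generic bearing rigidity in the plane, so it preserves the Laman property.

Let $\mathcal G_0$ be one edge of length $1/8$ with an end at the origin. Obtain $\mathcal G_{j}$ by substituting every edge of $\mathcal G_{j-1}$. Then $\mathcal G_h$ has $(8d-7)^h\le2n-3$ edges.

In one substitution, the new edges have lengths between $\|b\|/(4\sqrt d)$ and $2\|b\|/3$, and the new nodes lie within $1.1\|b\|$ of $p_u^0$. Thus all nodes lie within $1/2$ of the origin, and every substituted edge has length at least $\ell=(4\sqrt d)^{1-h}/8$. Put
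$$\rho=4d\epsilon/\ell\le6(8d-7)^h\epsilon\le12n\epsilon.$$

*Step 3: A motion with small residuals.* Fix an $\epsilon$-perturbation $p$. A *piece of depth $j$* is the subgraph of $\mathcal G_h$ that grows from one edge $uv$ of $\mathcal G_{h-j}$. We claim that, for every $r\in\mathbb R^d$, the piece carries a pair $(q,\lambda)$ with $q_u=0$, $q_v=r$, and all residuals of norm at most $\rho^j\|r\|$.

For $j=0$, take $\lambda_{uv}=0$. For $j\ge1$, consider the copy of $\mathcal F$ that replaced $uv$. Let $\Lambda$ be the diagonal matrix with $Q\Lambda\mathbf 1=r$, so that $\|\Lambda\|\le2\sqrt d\,\|r\|/\ell$. Give the vertex $\chi$ of this copy the value $Q\Lambda\chi$. If its edge $il$ comes from axis $c$, then
$$q_l-q_i=\Lambda_{cc}(p^0_l-p^0_i)=\Lambda_{cc}(p_l-p_i)+r_{il},\qquad\|r_{il}\|\le\rho\|r\|.$$
Apply the induction hypothesis to the piece of $il$ and the vector $r_{il}$, obtaining $(q',\lambda')$. On that piece set
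$$q_w=q_i+\Lambda_{cc}(p_w-p_i)+q'_w,\qquad\lambda=\Lambda_{cc}+\lambda'.$$
This agrees with the values at $i$ and $l$ and has the same residuals as $(q',\lambda')$. The claim follows.

To reach $n$ vertices, join each remaining vertex $w$ to both ends of one edge $il$ of $\mathcal G_h$. Set $q_w=q_i+\lambda_{il}(p_w-p_i)$ and give both new edges the stretch $\lambda_{il}$. Wherever $w$ is placed, no larger residual appears. Finally, take $j=h$ and a unit vector $r\perp g_{uv}$. By (1), $\mu\le4n\rho^{2h}$. ∎

Without a spare dimension, a chain suffices in place of this branching construction.

**Theorem 4 (No Spare Dimension).** *For each $k\ge2$ there is a constant $C'_k$ with the following property. For $n\ge2k+1$, there are a graph $\mathcal G$ on $n$ vertices, generically bearing rigid in $\mathbb R^k$, and a nominal configuration in $\mathbb R^k$ with distinct nodes such that every $\epsilon$-perturbation with $C'_kn\epsilon\le1$ satisfies*
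$$\mu(\mathcal G,p)\le(C'_kn\epsilon)^{2\lfloor(n-1)/k\rfloor}.$$
*For $k=2$ the graph is Laman.*

*Proof.* Let $h=\lfloor(n-1)/k\rfloor$ and read the indices of basis vectors modulo $k$. Put $v_0=0$ and $v_j=v_{j-1}+e_j$. For $j=1,\dots,h$, *ear $j$* is a path of $k$ edges from $v_{j-1}$ through $v_j$ to a new node $b_j$. Its edge vectors are $e_j$, then $e_j/3$, then $e_c/3$ for the $k-2$ indices $c\not\equiv j,j-1$. These nodes are distinct. The *base* consists of $v_0,b_1,\dots,b_h$ and any leftover nodes, joined by any Laman graph. Scale the configuration by $1/n$, and put the leftover nodes at unused points of the cube.

At a generic configuration the base is bearing rigid, and the $k$ edge vectors of each ear are independent. A $0$-flex that vanishes at both ends of an ear thus vanishes on the ear. Hence $\mathcal G$ is generically bearing rigid. For $k=2$, each ear is a vertex addition.

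Let $\alpha=n\epsilon$, which we may assume small in terms of $k$. Implied constants below depend only on $k$. The bearings $g_1,\dots,g_k$ along each perturbed ear are within $O(\alpha)$ of their nominal values. We construct $q^{(j)}$ on the base and the first $j$ ears, equal to zero on the base and to $e_j+O(\alpha)$ at $v_j$.

For $j=1$, move only $v_1$, by $g_1$. Since $g_1-g_2=O(\alpha)$, the quadratic form has value $O(\alpha^2)$.

For $j>1$, let $t$ be the value of $q^{(j-1)}$ at $v_{j-1}$. We use only that $\|t-e_{j-1}\|\le\frac12$. The matrix with columns $t,g_2,\dots,g_k$ then has a bounded inverse. Since $g_1-g_2=O(\alpha)$, the solution of
$$ct+g_1+c_2g_2+\dots+c_kg_k=0$$
has $c=O(\alpha)$. Set $q^{(j)}=cq^{(j-1)}$ on the old nodes, and let its increments along ear $j$ be $g_1,c_2g_2,\dots,c_kg_k$. Its value is zero at $b_j$ and $ct+g_1=e_j+O(\alpha)$ at $v_j$. The new edges contribute nothing to the quadratic form, and the old contribution is multiplied by $c^2$.

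Thus $q=q^{(h)}$ has $q^T\mathcal Bq\le O(\alpha)^{2h}$. Before scaling, $v_h-b_{h-1}$ has bounded length and component $-1/3$ along $e_{h-1}$. Its direction therefore stays away from $\pm e_h$. Applying (1) to $b_{h-1}$ and $v_h$ completes the proof. ∎

The bounds can be summarized by one exponent. Let $\nu(n,d)$ be the infimum of the numbers $\nu$ such that every Laman graph on $n$ vertices, at every nominal configuration in $\mathbb R^d$, has an $\epsilon$-perturbation with margin at least $\epsilon^\nu$ for all sufficiently small $\epsilon$. Theorems 1, 3, and 4 give the following.

**Corollary 1 (Optimal Exponent).** *We have $\nu(n,2)=\Theta(n)$, whereas $\nu(n,d)=\Theta(\ln n/\ln d)$ uniformly for $d\ge3$ and $n\ge4d-2$. If $d\to\infty$ and $\ln d=o(\ln n)$, then*
$$\nu(n,d)=(2+o(1))\,\frac{\ln n}{\ln d}.$$

The quasi-polynomial scale also appears without any specially chosen configuration.

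**Corollary 2 (Random Points).** *Fix $d\ge3$ and choose $n$ independent uniform points in the unit cube. With probability tending to one, the smallest margin of a Laman graph on these points is $\exp(-\Theta(\ln^2n))$.*

*Proof.* The lower bound is Theorem 1 with $p^0=0$ and $\epsilon=\frac12$.

For the upper bound, take the network of Theorem 3 with $m=\lfloor n^{1/(4d)}\rfloor$ nodes, and let $\epsilon=n^{-1/(2d)}$. The expected number of sample points within $\ell_\infty$-distance $\epsilon$ of any one nominal node is at least $\sqrt n$. By Chebyshev's inequality, with probability tending to one each of these $m$ neighborhoods contains at least $m$ points. The sample then contains an $\epsilon$-perturbation of the network. Attach the other points as at the end of the proof of Theorem 3. The margin is at most $4n(12m\epsilon)^{2h}$, where $h=\Theta(\ln n)$ and $m\epsilon\le n^{-1/(4d)}$. ∎

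## V. Proof of the Main Results

To prove Theorems 1 and 2, we split the coordinates into two groups. The first $k$ coordinates leave only a short list of candidates for a motion with small residuals. The remaining coordinates rule out every candidate with high probability. Balancing a count of candidates against a small-ball estimate is a standard method for random matrices [10]. Here it must be applied to a smaller graph, which depends on the motion.

### A. Combinatorial Lemmas

**Lemma 1.** *Let $\mathcal H$ be generically bearing rigid in $\mathbb R^k$. After $D$ edges are deleted, the remaining graph has at most $(k-1)D$ cut vertices. In particular, $\mathcal H$ has no cut vertex.*

*Proof.* Fix a bearing rigid configuration of the $N$ vertices. Suppose the remaining graph has $b$ blocks that contain an edge, of orders $n_1,\dots,n_b$. Then $\sum(n_i-1)\le N-1$. Each edge contributes a summand of rank $k-1$ to $\mathcal B$, so
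$$kN-k-1-(k-1)D\le\sum_i(kn_i-k-1)\le k(N-1)-b.$$
Hence $b\le(k-1)D+1$, and there are at most $\max(b-1,0)$ cut vertices. ∎

Let $U\subseteq\mathcal V$ with $|U|\ge2$. A *bridge* of $U$ is either an edge with both ends in $U$, or a component of $\mathcal G-U$ together with its incident edges. Its *attachments* are its vertices in $U$. The *torso* $\mathcal G_U$ is the graph on $U$ in which two vertices are adjacent if they are attachments of a common bridge. A generically bearing rigid graph is connected and has no cut vertex, so each of its bridges has at least two attachments.

**Lemma 2.** *If $(\mathcal G,a)$ is bearing rigid in $\mathbb R^k$ and no three nodes are collinear, then $(\mathcal G_U,a)$ is bearing rigid. Consequently, torsos of generically bearing rigid graphs are generically bearing rigid.*

*Proof.* A $0$-flex has equal stretches on a noncollinear triangle. The attachments of a bridge form a clique of $\mathcal G_U$, so a $0$-flex of the torso agrees on them with a trivial motion. Extend it to each bridge by that motion. The result is a $0$-flex of $(\mathcal G,a)$ and is therefore trivial. ∎

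**Lemma 3.** *Let $\mathcal H$ be generically bearing rigid in $\mathbb R^k$, and let $W$ be a set of at least two of its vertices. For each $v\in W$, mark a pair of distinct edges at $v$. Then there are vertices $v_1,\dots,v_s\in W$ and cycles $\Gamma_1,\dots,\Gamma_s$, with*
$$s\ge\frac{|W|}{8(k+1)(k+2)},$$
*such that $\Gamma_t$ contains the marked pair of $v_t$ and avoids $v_1,\dots,v_{t-1}$.*

*Proof.* By Lemma 2, $\mathcal H_W$ is generically bearing rigid. Keeping only edges that increase the rank gives a generically bearing rigid spanning subgraph with at most $k|W|$ edges.

Let $v\in W$. Since $\mathcal H-v$ is connected, the two marked edges of $v$ extend to paths that end at vertices $u_v,u_v'\in W\setminus\{v\}$ and have no inner vertex in $W$. Possibly $u_v=u'_v$. Add the torso edges $vu_v$ and $vu'_v$, for all $v$, to the subgraph. The resulting graph $T$ has at most $(k+2)|W|$ edges.

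Every edge of $T$ lifts to a path of $\mathcal H$ with no inner vertex in $W$. Thus, if $X\subseteq W\setminus\{v\}$ and $u_v,u'_v$ lie in one component of $T-X-v$, the far ends of the marked edges are connected in $\mathcal H-X-v$. In that case some cycle contains the marked pair of $v$ and avoids $X$.

Let $W'$ be the set of vertices of degree at most $4(k+2)$ in $T$, so that $|W'|\ge|W|/2$. Choose a maximal sequence $v_1,\dots,v_s$ in $W'$ that has cycles as required. Delete from $T$ the $D\le4(k+2)s$ edges at these vertices. By maximality, every vertex of $W'$ is an end of a deleted edge or a cut vertex of the remaining graph. Lemma 1 gives $|W|/2\le2D+(k-1)D$, which proves the bound. ∎

### B. The First $k$ Coordinates

From now on, $M=n^{10}/\epsilon$. Let $a_i\in[-1,1]^k$ consist of the first $k$ coordinates of $p_i$, and write $x_i=a_i^1$.

For a graph $\mathcal H$ on $N$ of the vertices, let $R(\mathcal H,a)$ be the matrix with rows
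$$w\mapsto(x_j-x_i)(w_j^c-w_i^c)-(a_j^c-a_i^c)(w_j^1-w_i^1),$$
one for each edge $ij$ and each $c=2,\dots,k$. When the $x_i$ are distinct, its null space is that of the bearing Laplacian of $(\mathcal H,a)$.

Choose two vertices, and delete all $k$ columns of one and the first column of the other. A *pinned minor* is a minor that uses all the remaining $kN-k-1$ columns. When the $x_i$ are distinct, the deleted coordinates parametrize the trivial motions. Then $(\mathcal H,a)$ is bearing rigid exactly when some pinned minor is nonzero.

**Definition 3 (Regular Configurations).** We call $a$ *$A$-regular* for $\mathcal G$ if $|x_i-x_j|\ge\epsilon/n^4$ for all $i\ne j$, and for every $U\subseteq\mathcal V$ with $|U|\ge2$ the matrix $R(\mathcal G_U,a)$ has a pinned minor of absolute value at least $M^{-A|U|}$.

**Lemma 4.** *Let $\phi$ be a real polynomial in two variables of total degree at most three. Let $\xi$ be uniform on an axis-parallel square of side $2\epsilon$ with center in $[-\frac12,\frac12]^2$. There is an absolute constant $C_0$ such that, for every $b\in[-2,2]^2$ with $\phi(b)\ne0$,*
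$$\mathbb E|\phi(\xi)|^{-1/4}\le C_0\,\epsilon^{-3/4}|\phi(b)|^{-1/4}.$$

*Proof.* Write $\|\psi\|$ for the largest absolute value of a coefficient of $\psi$. If $\psi(t)=c\prod(t-r_i)$ has degree at most three, then $\|\psi\|\le|c|\prod(1+|r_i|)$. For $t$ uniform on $[-1,1]$, the mean of $((1+|r|)/|t-r|)^{3/4}$ is bounded over all $r\in\mathbb C$. Hölder's inequality gives $\mathbb E|\psi(t)|^{-1/4}=O(\|\psi\|^{-1/4})$.

Applying this to each variable in turn gives the same estimate on $[-1,1]^2$. Now rescale the given square to $[-1,1]^2$. The image of $b$ has coordinates of size at most $3/\epsilon$, so the rescaled polynomial $\psi$ satisfies $|\phi(b)|=O(\epsilon^{-3}\|\psi\|)$. ∎

The next proof is a quantitative form of the midpoint placement in [1, Thm. 1]. Collinear placements for edge splitting also appear in [9].

**Lemma 5.** *There is an absolute constant $A$ such that, with probability at least $1-n^{-2}$, a random $\epsilon$-perturbation $a$ in $\mathbb R^2$ is $A$-regular for every graph on $\mathcal V$ that has a Laman spanning subgraph.*

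*Proof.* Write $[ijl]=\det(a_j-a_i,a_l-a_i)$. Let $\mathcal S(U)$ be the event that
$$|x_i-x_j|\ge\epsilon/n^4\quad\text{and}\quad|[ijl]|\ge\epsilon^2/n^9$$
for all pairs and triples of distinct vertices in $U$. A pair fails with probability at most $n^{-4}$. The determinant $[ijl]$ is affine in $a_l^2$ with slope $x_j-x_i$. Hence, given that no pair fails, a triple fails with probability at most $n^{-5}$. So $\mathcal S(\mathcal V)$ fails with probability at most $2/(3n^2)$.

For each Laman graph $\mathcal H$ on a set $U\subseteq\mathcal V$, fix a Henneberg construction. Let $f_{\mathcal H}$ be the minor pinned at its two initial vertices. We claim that, for an absolute constant $A_0$,
$$\mathbb E\big[1_{\mathcal S(U)}|f_{\mathcal H}|^{-1/4}\big]\le M^{A_0|U|}.\tag{4}$$
For a single edge $ij$, this follows from $|f_{\mathcal H}|=|x_i-x_j|$.

Otherwise, let the last operation add $v$ to $\mathcal H'$. Fix the other nodes so that $\mathcal S(U\setminus\{v\})$ holds. Since $v$ has degree at most three, $f_{\mathcal H}$ is a polynomial $\phi(a_v)$ of degree at most three.

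*Case 1: Vertex Addition.* If $v$ is joined to $i,j$, the matrix is block triangular and $\phi=\pm f_{\mathcal H'}[vij]$. At $b=a_i+(0,1)$ we obtain $|\phi(b)|=|f_{\mathcal H'}|\,|x_i-x_j|$.

*Case 2: Edge Splitting.* Suppose $ij$ is deleted and $v$ is joined to $i,j,l$. At $b=(a_i+a_j)/2$, the rows of $vi$ and $vj$ add up to half the row of $ij$. This row operation makes the matrix block triangular, and the block of $v$ has determinant $\pm\frac12[ijl]$. Hence $|\phi(b)|=\frac14|f_{\mathcal H'}|\,|[ijl]|$.

In both cases $|\phi(b)|\ge M^{-2}|f_{\mathcal H'}|$. Since $\mathcal S(U)$ implies $\mathcal S(U\setminus\{v\})$, integrating over $a_v$ with Lemma 4 proves (4) by induction.

There are at most $n^{4N}\le M^N$ Laman graphs on $N$ of the vertices. Take $A=4(A_0+2)$. By Markov's inequality, the probability that $\mathcal S(\mathcal V)$ holds but some $|f_{\mathcal H}|$ is below $M^{-A|U|}$ is at most $\sum_{N\ge2}M^{-N}\le1/(3n^2)$.

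Finally, if $\mathcal G$ has a Laman spanning subgraph, then by Lemma 2 each torso $\mathcal G_U$ has a Laman spanning subgraph $\mathcal H$. Its determinant $f_{\mathcal H}$ is a pinned minor of $R(\mathcal G_U,a)$. ∎

For general $k$ we bound determinants by integrality, a device also used by Lück [11].

**Lemma 6.** *Let $2\le k<n$, and let $\mathcal G$ be generically bearing rigid in $\mathbb R^k$. Every nominal configuration in $\mathbb R^k$ has an $\epsilon$-perturbation that is $k$-regular for $\mathcal G$.*

*Proof.* Take a pinned minor of $R(\mathcal G,a)$ that is not identically zero. Multiply it by all differences $x_i-x_j$ and all determinants $[ijl]$ formed from the first two coordinates. The product is a nonzero polynomial of degree at most $n^2+n^2/2+n^3/3\le n^3$.

Let $Z=\lceil n^3/\epsilon\rceil\le n^4/\epsilon$. An interval of length $2\epsilon$ contains more than $n^3$ multiples of $1/Z$. Hence the product is nonzero at some $\epsilon$-perturbation $a$ whose entries are such multiples.

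At this point $|x_i-x_j|\ge1/Z$, and every torso is bearing rigid by Lemma 2. A nonzero pinned minor of $R(\mathcal G_U,a)$ is an integer multiple of $Z^{-k|U|}$, so its absolute value is at least $M^{-k|U|}$. ∎

### C. The Remaining Coordinates

**Lemma 7.** *For $k\ge2$ and $A>0$ there is a constant $C=C(k,A)$ with the following property. Let $d>k$. Fix the first $k$ coordinates $a\in[-1,1]^{kn}$, and perturb the other coordinates of a nominal configuration at random as in Definition 2. With probability at least $1-n^{-2}$, inequality (2) holds for every $\mathcal G$ for which $a$ is $A$-regular.*

*Proof.* The constant $C$ is chosen in Step 4. Put
$$K=d/\ln d,\qquad\gamma=C/\ln d,\qquad L=M^{1+\gamma}.$$
Suppose $a$ is $A$-regular for $\mathcal G$ but (2) fails. Taking $U=\mathcal V$ in Definition 3 shows that $\mathcal G$ is generically bearing rigid in $\mathbb R^k$. Since $\kappa_C=2(1+\gamma)(1+\log_Kn)\ge2$, the number $\beta=\sqrt{\mu(\mathcal G,p)}$ satisfies
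$$\beta<\frac{L^{-1-\log_Kn}}{\sqrt d\,n^5}.\tag{5}$$

*Step 1: Choosing a scale.* Take a unit vector $q\perp\mathcal T$ with $q^T\mathcal Bq=\beta^2$. Choose stretches so that all residuals have norm at most $\beta$, and let $\omega$ be the largest oscillation.

Any two stretches differ by at most $n\omega$. If $c$ is one of them, summing along a path gives
$$\|q_i-q_1-c(p_i-p_1)\|\le n(\beta+2\sqrt d\,n\omega)$$
for every $i$. Thus $1=\operatorname{dist}(q,\mathcal T)\le n^{3/2}(\beta+2\sqrt d\,n\omega)$. By (5), $n^{3/2}\beta\le\frac12$, so
$$\frac\omega n\ge\frac1{4\sqrt d\,n^{7/2}}\ge\frac1{\sqrt d\,n^5}.\tag{6}$$

For $j\ge0$, let $U_j$ be the set of vertices with oscillation at least $(\omega/n)L^{-j}$. By Lemma 1, two edges that realize $\omega$ at a vertex lie on a common cycle. The oscillations at the other vertices of that cycle add up to at least $\omega$. Hence $|U_0|\ge2$.

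Let $J$ be the least index with $|U_{J+1}|\le K|U_J|$. Then $K^J\le n$. Set
$$W=U_J,\qquad U=U_{J+1},\qquad N=|U|,\qquad\delta=(\omega/n)L^{-J-1}.$$
By (5) and (6), $(q,\lambda)$ is a $\delta$-flex. Its oscillation is below $\delta$ outside $U$ and at least $L\delta$ on $W$, and $|W|\ge\max(2,N/K)$. Multiply $q$, $\lambda$, and $\delta$ by a common factor so that $\delta=1/(3n^2)$.

*Step 2: Passing to the torso.* Within one bridge $Y$ of $U$, stretches differ by at most $n\delta$. Let $\lambda_Y$ be one of them. For attachments $u,v$ of $Y$, summing along a path in $Y$ gives
$$\|q_v-q_u-\lambda_Y(p_v-p_u)\|_\infty\le n(\delta+2n\delta)\le1.$$
Give each edge of $\mathcal G_U$ the value $\lambda_Y$ of a bridge that produces it. This defines a $1$-flex of the torso. If two bridges produce the same edge, the first coordinate shows that their values differ by at most $2n^4/\epsilon$.

Each edge of $\mathcal G$ at $v\in W$ lies in a bridge with a second attachment. Its stretch is therefore within $n\delta+2n^4/\epsilon\le3n^4/\epsilon$ of the stretch of some torso edge at $v$. So $v$ has two torso edges whose stretches differ by at least
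$$\frac L{3n^2}-\frac{6n^4}\epsilon\ge\frac L{4n^2},$$
where we used $L\ge n^{10}/\epsilon$ and $n\ge3$.

Let $\mathcal H$ consist of these pairs of edges and the edges used by the pinned minor in Definition 3. It has $N$ vertices, at most $(k+2)N$ edges, and a pinned minor of absolute value at least $M^{-AN}$. In particular, it is generically bearing rigid in $\mathbb R^k$. For each graph with these properties, fix one such minor in advance, depending only on $a$.

Add a trivial motion so that $q$ vanishes in the columns deleted for that minor. Then round the stretches on $\mathcal H$ to nearest integers $\hat\lambda$. The pair $(\mathcal H,\hat\lambda)$ has two properties:

(i) At least $\max(2,N/K)$ vertices have oscillation at least $L/(5n^2)$ under $\hat\lambda$.

(ii) Every oriented cycle $\Gamma$ of $\mathcal H$ satisfies $\big\|\sum_{ij\in\Gamma}\hat\lambda_{ij}(p_j-p_i)\big\|_\infty\le2n$.

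For (i), rounding changes an oscillation by at most one. For (ii), the differences $q_j-q_i$ sum to zero around $\Gamma$, and $(q,\hat\lambda)$ is a $2$-flex.

*Step 3: Counting candidates.* We show that $(\mathcal H,\hat\lambda)$ belongs to a list that depends only on $a$ and has at most $M^{A_1N}$ members on $N$ vertices, where $A_1=A_1(k,A)$.

There are at most $n^{2(k+2)N}$ choices of $\mathcal H$. Let $S$ be the matrix of its fixed minor, of order $m=kN-k-1$. Let $w\in\mathbb R^m$ collect the corresponding entries of $q$, and let $\hat w$ be a nearest integer vector.

The stretches cancel in each row of $S$, so the $1$-flex condition gives $\|Sw\|_\infty\le4$. Each row of $S$ has $\ell_1$-norm at most $8$. The unit cube centered at $\hat w$ thus lies in $S^{-1}[-12,12]^m$. Comparing volumes leaves at most $24^mM^{AN}$ choices of $\hat w$.

Extend $\hat w$ by zero in the deleted columns. Each edge of $\mathcal H$ satisfies
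$$|\lambda_{ij}(x_j-x_i)-(\hat w^1_j-\hat w^1_i)|\le2.$$
Given $\hat w$, this confines $\lambda_{ij}$ to an interval of length $4n^4/\epsilon$, and so leaves at most $M$ choices of $\hat\lambda_{ij}$. Multiplying the three counts proves the bound.

*Step 4: Excluding the candidates.* Fix a member of the list that satisfies (i). At each vertex counted in (i), mark two edges that realize its oscillation. Lemma 3 gives vertices $v_1,\dots,v_s$ and cycles $\Gamma_1,\dots,\Gamma_s$ with
$$s\ge\frac{N}{8(k+1)(k+2)K}.$$
None of these choices depends on the random coordinates.

Let $z\in\mathbb R^n$ be one of the $d-k$ random coordinates. The linear form $\sum_{ij\in\Gamma_t}\hat\lambda_{ij}(z_j-z_i)$ does not involve $z_{v_1},\dots,z_{v_{t-1}}$. Its coefficient of $z_{v_t}$ has absolute value at least $L/(5n^2)$.

Reveal the entries outside $\{v_1,\dots,v_s\}$ first, and then $z_{v_s},\dots,z_{v_1}$ in this order. At each of these $s$ steps, (ii) confines the new entry to an interval of length at most $20n^3/L$. This has conditional probability at most $10n^3/(\epsilon L)\le M^{-\gamma}$.

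The $d-k\ge d/(k+1)$ random coordinates are independent, and $\gamma d/K=C$. Hence (ii) has probability at most
$$M^{-\gamma s(d-k)}\le M^{-CN/(8(k+1)^2(k+2))}.$$
Choose $C=8(k+1)^2(k+2)(A_1+1)$. The probability that some member of the list satisfies both (i) and (ii) is then at most $\sum_{N\ge2}M^{-N}\le n^{-2}$. By Steps 1–3, any failure of (2) produces such a member. ∎

We can now complete the proofs of the two theorems.

**Proof of Theorem 1.** For $d\ge3$, apply Lemma 5 to the first two coordinates. Condition on them and apply Lemma 7 with $k=2$. The total probability of failure is at most $2n^{-2}\le1/n$.

For $d=2$, apply Lemma 5 and take $U=\mathcal V$. This gives a pinned square submatrix $S$ of $R(\mathcal G,p)$, of order $2n-3$, with $|\det S|\ge M^{-An}$. Since $\|S\|\le4\sqrt{2n}\le M$, its least singular value is at least $M^{-(A+2)n}$.

The row of $ij$, applied to $q$, has absolute value $\|p_j-p_i\|\,\|P_{g_{ij}}(q_j-q_i)\|$, and $\|p_j-p_i\|^2\le8$. Therefore
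$$q^T\mathcal Bq\ge\tfrac18M^{-2(A+2)n}\|q\|^2$$
whenever $q$ vanishes in the three deleted columns. The Courant–Fischer theorem gives the same lower bound on the fourth smallest eigenvalue. Since $M\le(n/\epsilon)^{10}$, inequality (3) follows. ∎

**Proof of Theorem 2.** Any $n$ points lie in an affine subspace of dimension at most $n-1$, and a bearing rigid network is also bearing rigid within a subspace that contains it. If $k\ge n$, we may thus replace $k$ by $n-1$. Choose the first $k$ coordinates by Lemma 6 and the others by Lemma 7. The constant $C_k=\max_{2\le j\le k}C(j,j)$ suffices. ∎

## VI. Discussion

The proofs explain the difference between the plane and space. A planar Laman network has no redundant constraint, so one nearly collinear vertex can amplify the error passed on by the previous one. A chain of such vertices loses a factor of order $\epsilon$ at each link.

With a spare dimension, the same stretches must also close every cycle in the additional coordinates. By Steps 2–4 of Lemma 7, a nearly exact motion survives only if the set of vertices where its stretch varies grows by a constant factor each time the precision improves by $L$. There is room for only logarithmically many such steps, and Theorem 3 shows that this many can occur.

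Three questions remain open. The first is the leading constant of $\nu(n,d)$ for fixed $d$, particularly $d=3$. The second is whether a Laman graph chosen *before* its nodes are sampled uniformly from the unit cube of $\mathbb R^3$ always has margin $n^{-O(1)}$ with high probability. By Corollary 2, this fails if the graph may be chosen afterwards. The third is whether Theorem 2, which only asserts that a good perturbation exists, holds for uniformly random perturbations when $k\ge3$.
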